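\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\poinc}{C_{\mathrm{P}}}
\newcommand{\Sob}[1]{\mathcal{H}^{#1}_{\mu}(\Omega)}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\begin{document}

\title{\bf The spectral theorem for Poincar\'e inequalities on intervals --\\ a short proof without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roustant, Barthe and Iooss compute Poincar\'e constants on a bounded interval by means of a spectral theorem. It states that the Neumann eigenvalues are simple, that the eigenfunctions are regular and form a Hilbert basis, and that the first non-constant one is strictly monotonic and saturates the Poincar\'e inequality.

We derive the whole theorem from two elementary lemmas. The first builds one sequence of eigenfunctions, by applying the intermediate value theorem to the angle swept by a plane curve. The second is a Poincar\'e inequality of order $k$, obtained from the Cauchy--Schwarz inequality and a count of dimensions. The argument is a shortened form of a classical method of Pr\"ufer. It uses no compact embedding, abstract spectral theorem or Sturm comparison, and needs no separate study of regularity, simplicity or monotonicity.
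\end{abstract}

\noindent{\small {\bf Keywords:} Poincar\'e inequality, Spectral gap, Neumann problem, Pr\"ufer angle, Hardy inequality.}

\tableofcontents

\section{Introduction}

\subsection{Motivation}

In global sensitivity analysis, the total Sobol index of an input with law $\mu$ can be bounded using a derivative-based index and the Poincar\'e constant $\poinc(\mu)$ \cite{LIPG}. The exact value of this constant is therefore of practical interest. Roustant, Barthe and Iooss \cite{RBI} obtain it from a spectral theorem (their Theorem~2), on which both their semi-analytical formulas and their finite element algorithm rest. The basis of eigenfunctions has since been used for quadrature \cite{RLG} and for chaos expansions \cite{HJR}.

The proof in \cite{RBI} treats the conclusions one at a time. The basis comes from the compact embedding of the Sobolev space in $L^2$ and from a spectral theorem for coercive forms, both quoted. Further arguments show that weak solutions are regular, that eigenvalues are simple, that a minimizer is monotonic, and finally that it is strictly so.

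\subsection{Aim and plan}

We give a self-contained proof in which none of these steps is needed. The principle is to postpone every question about an \emph{arbitrary} eigenfunction. We first construct a particular sequence of eigenfunctions, whose regularity and variations can be read from the construction, without asking whether some have been missed. One inequality then shows that this sequence is complete, which leaves no room for any other solution, weak or classical.

Section~\ref{sec:background} states the theorem and discusses earlier proofs. Section~\ref{sec:proof} contains the entire proof. Section~\ref{sec:appli} records some by-products.

\section{Background on the spectral problem}\label{sec:background}

\subsection{Definitions}

Throughout, $\Omega=(a,b)$ is bounded and $\mu(dt)=\rho(t)\,dt=e^{-V(t)}dt$ is a probability measure on $\Omega$, with $V$ continuous and piecewise $C^1$ on $[a,b]$. Thus $\rho$ and $1/\rho$ are Lipschitz, and we can fix $M$ such that
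$$1/M\le\rho\le M .$$
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\mu)$. The space $\Sob{1}$ consists of the absolutely continuous functions on $[a,b]$ whose derivative lies in $L^2(\mu)$. It is dense in $L^2(\mu)$. The space $\Sob{2}$ consists of the $f\in\Sob{1}$ with $f'\in\Sob{1}$.

A function $f$ is \emph{centered} if $\int f\,d\mu=0$. The \emph{Poincar\'e constant} $\poinc(\mu)$ is the least $C$ such that $\|f\|^2\le C\|f'\|^2$ for all centered $f\in\Sob{1}$. A non-zero centered function achieving equality with $C=\poinc(\mu)$ \emph{saturates} the inequality.

\subsection{Spectral interpretation}

\begin{thm}[\cite{RBI}, Theorem 2]\label{thm:main}
Consider the following problems, whose unknown $f$ is a non-zero function.
\begin{itemize}
\item[(P1)] $f$ minimizes $J(f)=\|f'\|^2/\|f\|^2$ among the non-zero centered functions of $\Sob{1}$.
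\item[(P2)] $f\in\Sob{1}$ and $\langle f',g'\rangle=\lambda\langle f,g\rangle$ for all $g\in\Sob{1}$.
\item[(P3)] $f\in\Sob{2}$, $\;f''-V'f'=-\lambda f$ and $f'(a)=f'(b)=0$.
\end{itemize}
Then:
\begin{itemize}
\item[(i)] For each $\lambda$, (P2) and (P3) have the same solutions. The eigenvalues are simple and form a sequence $0=\lambda_0<\lambda_1<\cdots$ tending to infinity. The normalized eigenfunctions $(u_k)_{k\ge0}$ are a Hilbert basis of $L^2(\mu)$.
\item[(ii)] Each $u_k$ is $C^1$ on $[a,b]$ and satisfies
\begin{equation}\label{eq:integral}
u_k'(x)=\frac{\lambda_k}{\rho(x)}\int_x^b u_k(t)\rho(t)\,dt .
\end{equation}
If $\rho$ is of class $C^m$, then every $u_k$ is of class $C^{m+1}$.
\item[(iii)] The solutions of (P1) are those of (P2) and (P3) for $\lambda=\lambda_1$, namely the non-zero multiples of $u_1$. Hence $\poinc(\mu)=1/\lambda_1$, and $u_1$ saturates the Poincar\'e inequality. Moreover, $u_1$ is strictly monotonic.
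\end{itemize}
\end{thm}

\subsection{Earlier techniques}

Two families of proofs are relevant here. The first relies on compactness. It includes the proof of \cite{RBI}, which adapts its regularity and monotonicity arguments from \cite{BG}. It also includes the direct method of the calculus of variations, and the use of an inverse integral operator, as in Germain and Swan \cite{GS}. These methods produce eigenfunctions abstractly, so their multiplicity and their shape must be studied afterwards.

The second family works with the differential equation, and is the closest to our proof. Pr\"ufer \cite{Prufer} introduced the polar angle to prove the oscillation theorem, and then obtained the expansion theorem by interpolating at the zeros of an eigenfunction; see Atkinson \cite[Chapter~8]{Atkinson}. Beesack \cite{Beesack}, following Collatz, gave elementary proofs of the extremal properties of the eigenvalues. (We describe the details of these classical proofs from memory.) Both the angle and the interpolation used below are Pr\"ufer's ideas.

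We shorten this route by reversing its order. Classically, one first determines \emph{all} the eigenvalues, which involves showing by a comparison argument that the final angle increases strictly with $\lambda$. Completeness comes next, and Theorem~\ref{thm:main} would still require the regularity of weak solutions. Here the final angle only needs to be continuous and unbounded. The list of eigenvalues, their simplicity and the implication (P2)$\,\Rightarrow\,$(P3) are then all consequences of completeness. We also use the Cauchy--Schwarz inequality in place of the usual Riccati or Picone identity, so there are no singular boundary terms to control.

We claim no novelty for the individual tools. The series \eqref{eq:series} is the method of successive approximations, and scaling the angle by $\sqrt\lambda$ is standard \cite{Pryce}. The Cauchy--Schwarz step is the classical test function argument for Hardy inequalities, which also underlies Chen's variational formula \cite{Chen}. The passage from a minimum principle to completeness is that of \cite[Chapter~VI]{CH}. No result of these works is assumed below.

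\section{Proof of the spectral theorem}\label{sec:proof}

For $f\in\Sob{2}$, the equation in (P3) reads $(\rho f')'=-\lambda\rho f$. Multiplying by $g\in\Sob{1}$ and integrating by parts shows that (P3) implies (P2).

\subsection{A sequence of eigenfunctions}

\begin{lem}\label{lem:construction}
There exist numbers $0=\lambda_0<\lambda_1<\cdots$ tending to infinity, and solutions $u_k\in C^1([a,b])$ of (P3) for $\lambda=\lambda_k$, with $u_0=1$ and $\|u_k\|=1$, having the following property. For each $k\ge1$ there are points
$$a=x_0<x_1<\dots<x_{2k}=b$$
such that the zeros of $u_k$ are the $x_j$ with $j$ odd, and the zeros of $u_k'$ are the $x_j$ with $j$ even.
\end{lem}

\begin{proof}
For $\omega\ge0$, consider the system
\begin{equation}\label{eq:system}
u'=-\omega v/\rho,\qquad v'=\omega\rho u,\qquad u(a)=1,\quad v(a)=0 .
\end{equation}
A real solution is given by
\begin{equation}\label{eq:series}
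u+iv=\sum_{n\ge0}(i\omega)^np_n,\qquad p_0=1,\quad p_{n+1}(x)=\int_a^x p_n(t)\,\rho(t)^{(-1)^n}dt .
\end{equation}
Indeed $0\le p_n(x)\le M^n(x-a)^n/n!$, so the series can be differentiated term by term in $x$, and its sum is continuous in $(\omega,x)$.

The function $R=u^2+v^2$ satisfies $R'=2\omega(\rho-1/\rho)uv\ge-\omega MR$, hence $R(x)\ge e^{-\omega M(x-a)}>0$. We may thus write $u+iv=\sqrt R\,e^{i\theta}$, where $\theta(a)=0$ and
\begin{equation}\label{eq:angle}
\theta'=\frac{uv'-vu'}{R}=\omega\,\frac{\rho u^2+v^2/\rho}{u^2+v^2}\in\left[\frac\omega M,\ \omega M\right].
\end{equation}
Integrating, we see that $\theta(b)$ is a continuous function of $\omega$, which vanishes at $\omega_0=0$ and tends to infinity with $\omega$. By the intermediate value theorem, we can choose successively $\omega_0<\omega_1<\omega_2<\cdots$ such that $\theta(b)=k\pi$ for $\omega=\omega_k$. By \eqref{eq:angle}, $\omega_k\to\infty$.

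Take $\omega=\omega_k$, and set $\lambda_k=\omega^2$ and $u_k=u/\|u\|$. By \eqref{eq:system}, $u'$ is Lipschitz and $(\rho u')'=-\lambda_k\rho u$. Furthermore
$$u=\sqrt R\cos\theta,\qquad \rho u'=-\omega\sqrt R\sin\theta,$$
so $u'(a)=u'(b)=0$ and $u_k$ solves (P3). For $k\ge1$, the angle $\theta$ increases strictly from $0$ to $k\pi$ on $[a,b]$, and we define $x_j$ by $\theta(x_j)=j\pi/2$.
\end{proof}

From now on, $\lambda_k$ and $u_k$ denote the objects just constructed. Since (P3) implies (P2),
\begin{equation}\label{eq:weak}
\langle u_j',g'\rangle=\lambda_j\langle u_j,g\rangle\qquad\text{for all } g\in\Sob{1}.
\end{equation}
In particular $\lambda_j\langle u_j,u_k\rangle=\langle u_j',u_k'\rangle=\lambda_k\langle u_j,u_k\rangle$, so the $u_k$ are orthonormal.

\subsection{A Poincar\'e inequality of order $k$}

\begin{lem}\label{lem:inequality}
Let $k\ge1$. If $f\in\Sob{1}$ is orthogonal in $L^2(\mu)$ to $u_0,\dots,u_{k-1}$, then
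$$\lambda_k\|f\|^2\le\|f'\|^2 .$$
\end{lem}

\begin{proof}
Write $u=u_k$ and $Q(g)=\|g'\|^2-\lambda_k\|g\|^2$.

\smallskip
a) We first show that $Q(g)\ge0$ whenever $g\in\Sob{1}$ vanishes at the $k$ zeros of $u$. Let $I$ be one of the intervals $[x_j,x_{j+1}]$. Call its endpoints $z$ and $c$, in such a way that $u(z)=0$ and $u'(c)=0$. We write $[s,t]$ for the segment joining $s$ and $t$, whatever their order. As $u$ and $u'$ do not vanish inside $I$, and $(\rho u')'=-\lambda_k\rho u$, we have for $x,t\in I$
$$|u(x)|=\int_{[z,x]}|u'(s)|\,ds,\qquad \rho(t)|u'(t)|=\lambda_k\int_{[t,c]}|u|\,d\mu .$$
Since $g(z)=0$, the Cauchy--Schwarz inequality and the first identity give, for $x$ inside $I$,
$$g(x)^2\le|u(x)|\int_{[z,x]}\frac{g'(t)^2}{|u'(t)|}\,dt .$$
Integrate over $I$, exchange the integrals (the integrand is non-negative), and use the second identity:
$$\lambda_k\int_Ig^2\,d\mu\le\int_I\frac{g'(t)^2}{|u'(t)|}\left(\lambda_k\int_{[t,c]}|u|\,d\mu\right)dt=\int_I(g')^2\,d\mu .$$
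Summing over the $2k$ intervals yields $Q(g)\ge0$.

\smallskip
b) A homogeneous system of $k$ linear equations in $k+1$ unknowns has a non-zero solution. So there exists $(\alpha,\beta_0,\dots,\beta_{k-1})\ne0$ such that $g=\alpha f+\sum_{j<k}\beta_ju_j$ vanishes at the $k$ zeros of $u$. By orthogonality and \eqref{eq:weak}, all the cross terms in $Q(g)$ are zero. Thus, by a),
$$0\le Q(g)=\alpha^2Q(f)-\sum_{j<k}(\lambda_k-\lambda_j)\beta_j^2 .$$
If $Q(f)$ were negative, the right-hand side would be negative too. Hence $Q(f)\ge0$.
\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $f\in\Sob{1}$ and $k\ge1$, put $f_j=\langle f,u_j\rangle$ and $r_k=f-\sum_{j<k}f_ju_j$. Then $r_k$ is orthogonal to $u_0,\dots,u_{k-1}$, so \eqref{eq:weak} and Lemma~\ref{lem:inequality} give
\begin{equation}\label{eq:key}
\|f'\|^2=\sum_{j<k}\lambda_jf_j^2+\|r_k'\|^2\ \ge\ \sum_{j<k}\lambda_jf_j^2+\lambda_k\|r_k\|^2 .
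\end{equation}

(i) By \eqref{eq:key}, $\|r_k\|^2\le\|f'\|^2/\lambda_k\to0$. As $\Sob{1}$ is dense in $L^2(\mu)$, the $u_k$ form a Hilbert basis.

Now let $f\ne0$ solve (P2) for some $\lambda$. For every $j$,
$$\lambda f_j=\langle f',u_j'\rangle=\lambda_jf_j .$$
Some coefficient $f_k$ is non-zero. It follows that $\lambda=\lambda_k$, and that $f_j=0$ for $j\ne k$. Therefore $f=f_ku_k$, which solves (P3). This shows at once that (P2) implies (P3), that the $\lambda_k$ are the only eigenvalues, and that they are simple.

\smallskip
(ii) Integrating $(\rho u_k')'=-\lambda_k\rho u_k$ from $x$ to $b$ gives \eqref{eq:integral}. If $\rho$ is $C^m$ and $u_k$ is $C^\ell$ with $\ell\le m$, then \eqref{eq:integral} shows that $u_k$ is $C^{\ell+1}$. By induction, $u_k$ is $C^{m+1}$.

\smallskip
(iii) If $f$ is centered, then $f_0=0$ and $\|f\|^2=f_1^2+\|r_2\|^2$. So \eqref{eq:key} with $k=2$ becomes
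\begin{equation}\label{eq:stability}
\|f'\|^2-\lambda_1\|f\|^2\ \ge\ (\lambda_2-\lambda_1)\,\|f-f_1u_1\|^2 .
\end{equation}
Also $J(u_1)=\lambda_1$ by \eqref{eq:weak}, and $u_1$ is centered. Hence the minimum in (P1) is $\lambda_1$, and it is attained exactly at the non-zero multiples of $u_1$. In particular $\poinc(\mu)=1/\lambda_1$. By Lemma~\ref{lem:construction}, the continuous function $u_1'$ vanishes only at $a$ and $b$, so $u_1$ is strictly monotonic.
\end{proof}

\begin{rem}
The piecewise $C^1$ assumption serves only to write the equation in the form (P3). Suppose that (P3) is replaced by: $f$ and $\rho f'$ are $C^1$, $(\rho f')'=-\lambda\rho f$ and $f'(a)=f'(b)=0$. Then the same proof applies to every positive continuous density on $[a,b]$. On the other hand, unlike the compactness method, it is specific to dimension one.
\end{rem}

\section{Applications}\label{sec:appli}

\subsection*{Recognizing the spectral gap}
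By Lemma~\ref{lem:construction} and Theorem~\ref{thm:main}, an eigenfunction for $\lambda_k$ has exactly $k$ zeros. A strictly monotonic solution of (P3) is non-constant and has at most one zero, so its eigenvalue is $\lambda_1$. This criterion is deduced from Chen's formula in \cite[Corollary~2]{RBI}, where it is applied to truncated normal distributions.

\subsection*{Bounds on the eigenvalues}
Integrating \eqref{eq:angle} over $[a,b]$ for $\omega=\omega_k$ gives
$$\frac1{M^2}\left(\frac{k\pi}{b-a}\right)^2\le\lambda_k\le M^2\left(\frac{k\pi}{b-a}\right)^2 .$$
For the uniform distribution on $(0,1)$ one can take $M=1$, and \eqref{eq:series} is the series of $e^{i\omega x}$. We recover $\poinc(\mu)=1/\pi^2$, together with the Hilbert basis formed by $1$ and the functions $\sqrt2\cos(k\pi x)$, $k\ge1$.

\begin{thebibliography}{99}

\bibitem{Atkinson}
F.~V. Atkinson.
\emph{Discrete and Continuous Boundary Problems}.
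Academic Press, 1964.

\bibitem{Beesack}
P.~R. Beesack.
Elementary proofs of the extremal properties of the eigenvalues of the Sturm--Liouville equation.
\emph{Canad. Math. Bull.}, 3:59--77, 1960.

\bibitem{BG}
S.~G. Bobkov and F.~G\"otze.
Hardy type inequalities via Riccati and Sturm--Liouville equations.
In \emph{Sobolev Spaces in Mathematics I}, pages 69--86. Springer, 2009.

\bibitem{Chen}
M.-F. Chen.
Analytic proof of dual variational formula for the first eigenvalue in dimension one.
\emph{Sci. China Ser. A}, 42:805--815, 1999.

\bibitem{CH}
R.~Courant and D.~Hilbert.
\emph{Methods of Mathematical Physics}, volume~I.
Interscience, 1953.

\bibitem{GS}
G.~Germain and Y.~Swan.
A note on one-dimensional Poincar\'e inequalities by Stein-type integration.
arXiv:2112.02638, 2021.

\bibitem{HJR}
D.~Heredia, A.~Joulin and O.~Roustant.
On one dimensional weighted Poincar\'e inequalities for global sensitivity analysis.
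arXiv:2412.04918, 2024.

\bibitem{LIPG}
M.~Lamboni, B.~Iooss, A.-L. Popelin and F.~Gamboa.
Derivative-based global sensitivity measures: general links with Sobol' indices and numerical tests.
\emph{Math. Comput. Simulation}, 87:45--54, 2013.

\bibitem{Prufer}
H.~Pr\"ufer.
Neue Herleitung der Sturm--Liouvilleschen Reihenentwicklung stetiger Funktionen.
\emph{Math. Ann.}, 95:499--518, 1926.

\bibitem{Pryce}
J.~D. Pryce.
\emph{Numerical Solution of Sturm--Liouville Problems}.
Oxford University Press, 1993.

\bibitem{RBI}
O.~Roustant, F.~Barthe and B.~Iooss.
Poincar\'e inequalities on intervals -- application to sensitivity analysis.
arXiv:1612.03689, 2016.

\bibitem{RLG}
O.~Roustant, N.~L\"uthen and F.~Gamboa.
Bayesian quadrature for $H^1(\mu)$ with Poincar\'e inequality on a compact interval.
arXiv:2207.14564, 2022.

\end{thebibliography}

\end{document}
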